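\documentclass[journal,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Fr}{\mathrm{F}}
\renewcommand{\paragraph}[1]{\smallskip\noindent\textbf{#1.} }

\title{On the number of samples needed for outlier-robust
identification of dynamic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a parameter matrix when a fixed fraction of the
output samples are gross errors and the regressor consists of $L$ lags of a
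$p$-dimensional signal, so that its dimension is $n=pL$. If the regressors
could be chosen freely, $O(n)$ samples would be enough. We prove that for
lagged regressors the correct order is $n+L\log L$. The logarithm cannot be
removed by any choice of input. With $o(L\log L)$ samples, a vanishing
fraction of outliers breaks down the least absolute deviation estimator and
all its sum-of-norms relatives. Under a power constraint on the input, it also
makes the noise gain of every estimator, convex or not, tend to infinity.
Conversely, with a Gaussian white input and $O(n+L\log L)$ samples, the least
absolute deviation estimator corrects any fraction of outliers below
$0.239\ldots$, the same threshold as for independent Gaussian regressors, and
its gain does not depend on the dimensions.
\end{abstract}

\section{Introduction}
A model of a dynamic system is usually obtained by applying an input, recording
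the response and fitting the parameters to the record. When the sensor fails
from time to time, part of the record is arbitrary, and the user does not know
which part. Estimators that minimize a sum of norms of the residuals can
reject such samples exactly, provided that the regressors are rich enough.

For a static system the experimenter obtains this richness by choosing each
regressor afresh. For a dynamic system this freedom is lost, since each
regressor is the previous one shifted by one step. This paper determines, up
to a constant factor, how many additional samples that constraint costs.

\section{The robust identification problem}
The data are generated by
\begin{equation}\label{eq:model}
 y_t=A^ox_t+f_t+e_t,\qquad t\in\I\triangleq\{1,\ldots,N\},
\end{equation}
where $y_t\in\R^m$ is the output and $A^o\in\R^{m\times n}$ is unknown. The
sequence $\{f_t\}$ is sparse, with nonzero terms of any size, and $\{e_t\}$ is
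a dense noise. Neither is assumed to be random. In matrix form,
$Y=A^oX+F+E$. We call $X$ a \emph{lagged regressor matrix} if its columns are
\begin{equation}\label{eq:lagged}
 x_t=\begin{bmatrix}u_t^\top&u_{t-1}^\top&\cdots&u_{t-L+1}^\top
 \end{bmatrix}^\top
\end{equation}
for some signal $u_{2-L},\ldots,u_N\in\R^p$. Thus $n=pL$, and we assume
$L\ge2$. For a finite impulse response (FIR) model, $u$ is the input.

\paragraph{Problem}
Fix a fraction $\alpha>0$. Find the smallest $N$ for which some input and some
estimator recover $A^o$, up to an error proportional to the dense noise,
whenever $F$ has at most $\alpha N$ nonzero columns.

\paragraph{Relevant prior works}
Our starting point is the paper of Bako \cite{Bako17}, which extends
\cite{BakoOhlsson16}. It expresses the number of outliers corrected by a class
of convex estimators, and their gain with respect to $E$, in terms of $X$. It
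also observes in small experiments that static data are more favorable than
data from dynamic systems. It leaves aside whether a better input could remove
the difference.

For unstructured regressors the answer to the problem is known. If $X$ has
independent Gaussian entries, the least absolute deviation (LAD) estimator
corrects a constant fraction of outliers with $N=O(n)$ \cite{CandesTao05}.
The fraction can be any number below $0.239\ldots$ \cite{DMT07,KP19}.

For lagged regressors, the closest work is that of Xu, Bai and Cho
\cite{XuBaiCho14}. They show that LAD corrects a constant fraction of outliers
under a random input when $L$ is fixed and $N\to\infty$. Their method combines
a tail bound of the form $e^{-cN/L}$ for each parameter direction with a net
of the sphere, which calls for $N$ of order $L^2$. Chaining gives uniform
estimates with several logarithmic factors for related matrices, such as
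partial random circulants \cite{KMR14} and stacked randomized Hadamard
transforms \cite{CN22}. Other models of adversarial corruption in dynamic
systems are treated in \cite{KimLavaei26,RT26}.

A logarithm is familiar for \emph{random} inputs, because their periodogram
has peaks \cite{Meckes07}. That effect disappears when the input is designed.
For example, without outliers and for $p=1$, one impulse gives
$X=\sqrt L\,I_L$ with $N=L$. We know of no earlier superlinear lower bound for
the present problem that is valid for all inputs.

\paragraph{Contributions}
We show that the answer is
$$N\asymp n+L\log L$$
for every $\alpha<0.239\ldots$ (Theorem \ref{thm:main}). With one input this is
$n\log n$, although outliers alone, or the lag structure alone, cost only
$O(n)$ samples.

The lower bound holds for every signal. We prove that the fraction of outliers
corrected by any estimator of the class of \cite{Bako17} is at most
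$C(N/(L\log L))^c$, where $C,c>0$ are absolute constants. Under a power
constraint, we prove a corresponding lower bound on the gain of an arbitrary
estimator. The reason is that the row space of $X$ always contains many slowly
modulated sinusoids. If $N$ is small, many of them have nearly the same
envelope, and these can be made to interfere so that their sum is concentrated
on few samples.

The upper bound is attained by white noise and LAD. It rests on a uniform law
of large numbers for all filters of length $L$, with a single logarithm
(Theorem \ref{thm:uniform}).

Several ingredients are borrowed. That a large affine cube of frequencies
prevents the equivalence of $L^q$ norms is classical for thin sets of
characters \cite{FournierPigno83}; see also \cite{GMPT08} for the logarithmic
loss in subsets of orthonormal systems. The cube is found by Szemer\'edi's
argument \cite{Szemeredi69}. The change of window in Lemma \ref{lem:tones} is
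a device of time--frequency analysis \cite{Feichtinger81}. The upper bound
uses Talagrand's transportation inequality \cite{Talagrand96}, and it controls
a supremum through the information carried by the maximizer at successive
scales, as in \cite{AAV18}. The new steps are the extraction of the sinusoids
from an arbitrary lagged matrix, and a sequential coupling under which the
errors of the different scales add in squares.

\paragraph{Outline}
Section \ref{sec:class} recalls the estimators and defines two measures of
robustness. Section \ref{sec:properties} proves the lower and the upper
bounds. Section \ref{sec:discussion} combines them and treats some special
cases. Section \ref{sec:conclusion} concludes.

\paragraph{Notations}
Logarithms are natural. We write $\|\cdot\|_q$ for the $q$-norm of a vector,
and $\|\cdot\|_\Fr$ and $\|\cdot\|_{\rm op}$ for the Frobenius and spectral
norms of a matrix. The symbol $\E$ denotes expectation, $G$ is a standard
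normal variable and $a_+=\max(a,0)$.\\
\textit{Index sets.} For $S\subset\I$ we put $S^c=\I\setminus S$. The symbols
$X_S$ and $v_S$ denote the columns or entries indexed by $S$.\\
\textit{Cyclic operations.} We identify $\I$ with $\Z_N=\Z/N\Z$ and row vectors
with functions on $\Z_N$. The distance from $j\in\Z_N$ to $0$ is $|j|$, the
shift is $(\sigma^jv)(t)=v(t-j)$, and $h*v=\sum_jh(j)\sigma^jv$. The characters
are $\chi_\omega(t)=\exp(2\pi\mathrm{i}\omega t/N)$ for $\omega\in\Z_N$.
Products of functions are pointwise.

\section{Estimators and measures of robustness}\label{sec:class}
The estimators of \cite{Bako17} are
\begin{equation}\label{eq:Psi}
 \Psi(Y,X)=\argmin_{A\in\R^{m\times n}}\varphi(Y-AX).
\end{equation}
We use two properties of the convex loss $\varphi$. It is column-wise
summable, that is, $\varphi(R)$ is the sum of its values on the columns of
$R$. Moreover, there are a norm $\bar\varphi$ and a number
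$\varepsilon_0\ge0$ such that
\begin{equation}\label{eq:sandwich}
 \bar\varphi(R)-N\varepsilon_0\le\varphi(R)\le\bar\varphi(R)
 \quad\text{for all }R\in\R^{m\times N}.
\end{equation}
Then $\bar\varphi(R)=\lim_{z\to\infty}\varphi(zR)/z$ is column-wise summable as
well. The main example is the sum $\varphi_2$ of the Euclidean norms of the
columns, which gives LAD when $m=1$.

\begin{definition}[outlier threshold]
If $\rank(X)=n$, then $\pi(X)$ is the largest integer $k$ such that
$\|\theta^\top X_S\|_1<\|\theta^\top X_{S^c}\|_1$ for all nonzero
$\theta\in\R^n$ and all $S$ with $|S|\le k$.
\end{definition}
By \cite[Theorem 1]{Bako17}, $\pi(X)$ is the largest number of outliers that
LAD always corrects when $E=0$. The second measure refers to no particular
estimator.

\begin{definition}[optimal gain]
The optimal gain $\mathcal G(X,k)\in[0,\infty]$ is the infimum of the numbers
$K$ for which some map $Y\mapsto\hat A(Y)$ satisfies
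$$\|\hat A(Y)-A^o\|_\Fr\le K\,\|E\|_\Fr/\sqrt N$$
for all $A^o$, all $E$, and all $F$ with at most $k$ nonzero columns.
\end{definition}
The map may depend on $X$ and $k$ and need not be tractable. Since the gain can
be lowered by amplifying the input, we normalize it. A signal $u$ has
\emph{unit power} if each of its $p$ components has mean square at most $1$
over $2-L\le t\le N$.

\section{Properties of lagged regressors}\label{sec:properties}

\subsection{Interference of modulated sinusoids}
We begin with two statements that do not involve $X$. The first is a form of
the cube lemma of \cite{Szemeredi69}.

\begin{lem}\label{lem:cube}
Let $\Omega\subset\Z_N$ have at least $\rho N$ elements, where $0<\rho\le1$
and $(\rho/2)^{2^r}N\ge3^r$. Then there are
$\omega_0,a_1,\ldots,a_r\in\Z_N$ such that the $2^r$ elements
$$\omega(I)=\omega_0+\sum_{i\in I}a_i,\qquad I\subset\{1,\ldots,r\},$$
are distinct and belong to $\Omega$.
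\end{lem}
\begin{proof}
Put $\Omega_0=\Omega$. We construct
$\Omega_{i+1}=\Omega_i\cap(\Omega_i-a_{i+1})$ so that
$|\Omega_i|\ge2(\rho/2)^{2^i}N$ for all $i\le r$. We have
$\sum_a|\Omega_i\cap(\Omega_i-a)|=|\Omega_i|^2$. The values of $a$ that are
combinations of $a_1,\ldots,a_i$ with coefficients in $\{0,\pm1\}$ contribute
at most $3^i|\Omega_i|\le|\Omega_i|^2/2$. Some other value $a_{i+1}$ therefore
gives $|\Omega_{i+1}|\ge|\Omega_i|^2/(2N)$, as required, and it keeps the
subset sums distinct. Finally take $\omega_0\in\Omega_r$.
\end{proof}

Let $\zeta=(\zeta_1,\ldots,\zeta_r)$ have independent entries, uniform on the
unit circle, and put $\zeta^I=\prod_{i\in I}\zeta_i$. The numbers
$\mu_q=(\E|1+\zeta_1|^q)^{1/q}$ are $\mu_1=4/\pi$ and $\mu_2=\sqrt2$.

\begin{prop}\label{prop:interference}
There is an absolute constant $\gamma\in(0.96,1)$ with the following property.
Let $q\in\{1,2\}$, and let $r,D\ge1$ be integers with $4^{r+1}D\le\log N$. Let
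$\Omega\subset\Z_N$ have at least $N/D^2$ elements. For $\omega\in\Omega$, let
$s_\omega\in\C^N$ satisfy $\|s_\omega\|_q\le1$ and lie within $q$-norm distance
$2^{-r}$ of a fixed complex subspace $W$ of dimension at most $D$.

Then there are frequencies $\omega(I)\in\Omega$, $I\subset\{1,\ldots,r\}$, and
sets $S_\zeta$ with $|S_\zeta|\le\gamma^rN$, such that
$v_\zeta=\sum_I\zeta^I\chi_{\omega(I)}s_{\omega(I)}$ satisfies
\begin{equation}\label{eq:tail}
 \big(\E\|(v_\zeta)_{S_\zeta^c}\|_q^q\big)^{1/q}\le5\gamma^r\mu_q^r .
\end{equation}
If $q=1$ and all $\|s_\omega\|_1=1$, then also
$\E\|v_\zeta\|_1\ge\mu_1^r-4$.
\end{prop}
\begin{proof}
The ball of radius $2$ in $W$ has a $2^{-r}$-net with at most
$(5\cdot2^r)^{2D}$ points. Assign to each $\omega$ a net point within
$2\cdot2^{-r}$ of $s_\omega$. Some net point is assigned to at least $\rho N$
frequencies, where $\rho=D^{-2}(5\cdot2^r)^{-2D}$. Since
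$\log(2/\rho)\le7rD$,
$$2^r\log(2/\rho)+r\log3\le8r2^rD\le4^{r+1}D\le\log N.$$
Lemma \ref{lem:cube} thus gives a cube $\{\omega(I)\}$ among these
frequencies. With $s=s_{\omega_0}$, we have
$\|s_{\omega(I)}-s\|_q\le4\cdot2^{-r}$ for all $I$. Hence
\begin{equation}\label{eq:product}
 \|v_\zeta-\chi_{\omega_0}sP_\zeta\|_q\le4,\qquad
 P_\zeta=\prod_{i=1}^r(1+\zeta_i\chi_{a_i}).
\end{equation}

Put $\lambda=1.44$, so that $\sqrt2<\lambda<4/e$, and let
$S_\zeta=\{t:|P_\zeta(t)|>\lambda^r\}$. The subset sums of the $a_i$ are
distinct, so $\|P_\zeta\|_2^2=2^rN$. It follows that
$|S_\zeta|\le(2/\lambda^2)^rN$.

For fixed $t$, $P_\zeta(t)$ is a product of $r$ independent copies of
$1+\zeta_1$. Let $\phi(\kappa)=\lambda^{1-\kappa}\E|1+\zeta_1|^\kappa$. For
$0<\kappa<1$,
\begin{equation}\label{eq:moments}
\begin{aligned}
 \E\big[|P_\zeta(t)|\,\mathbf 1_{t\notin S_\zeta}\big]&\le\phi(\kappa)^r,\\
 \E\big[|P_\zeta(t)|^2\,\mathbf 1_{t\notin S_\zeta}\big]&\le(\lambda\mu_1)^r.
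\end{aligned}
\end{equation}
Now $\phi(1)=\mu_1$ and
$$\frac{\phi'(1)}{\phi(1)}=\int_0^{\pi/2}\!\cos z\,\log(2\cos z)\,dz-\log\lambda
 =\log\frac{4}{e\lambda}>0.$$
We can therefore fix $\kappa\in(0,1)$ with $\phi(\kappa)<\mu_1$. Put
$\gamma=\max\{2/\lambda^2,\phi(\kappa)/\mu_1\}$. Then $0.96<\gamma<1$,
$\lambda\mu_1\le(\gamma\mu_2)^2$ and $\gamma\mu_q\ge1$.

Multiply \eqref{eq:moments} by $|s(t)|^q$, sum over $t$ and use
\eqref{eq:product}. The left side of \eqref{eq:tail} is then at most
$(\gamma\mu_q)^r+4\le5(\gamma\mu_q)^r$. The last assertion follows from
\eqref{eq:product} and $\E|P_\zeta(t)|=\mu_1^r$.
\end{proof}

\subsection{A limitation common to all inputs}
Throughout this subsection, $r$ is the largest integer (possibly negative)
such that
\begin{equation}\label{eq:r}
 3\cdot10^4\cdot16^r\,N\le L\log L .
\end{equation}
With $c=\log(1/\gamma)/\log16$ and an absolute constant $C_1$, we have
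\begin{equation}\label{eq:delta}
 \delta\triangleq22\gamma^r\le C_1\Big(\frac{N}{L\log L}\Big)^{c}.
\end{equation}
Note that $\delta<1$ implies $r\ge9$. We also put
$$B=\lceil3600\cdot4^rN/L\rceil,\qquad D=2B.$$
If $r\ge9$ and $N\ge L$, then \eqref{eq:r} gives
$4^{r+1}D\le\log L\le\log N$. In particular $B\le N$ and $L\ge4^{r+1}$.

The next lemma supplies the sinusoids. It makes no assumption on the spectrum
of $u$ or on the conditioning of $X$.

\begin{lem}\label{lem:tones}
Let $X$ be a lagged regressor matrix of rank $n$, let $V\subset\C^N$ be its
complex row space, and suppose that $r\ge9$. Let $W$ be the span of
$\{\chi_\nu:|\nu|<B\}$. Let $\Omega$ be the set of those $\omega$ for which
some $s_\omega$ satisfies
$$\chi_\omega s_\omega\in V,\quad\|s_\omega\|_1=1,\quad
 \min_{w\in W}\|s_\omega-w\|_1\le2^{-r}.$$
Then $|\Omega|\ge N/D^2$.
\end{lem}
\begin{proof}
The rank condition gives $N\ge L$. Put $\ell=\lfloor L/8\rfloor\ge L/16$.

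\emph{Step 1: responses that can be shifted.}
Consider parameter vectors $\theta=(\theta_0,\ldots,\theta_{L-1})$, with
$\theta_\tau\in\C^p$, whose last $2\ell$ blocks vanish. The response
$v(t)=\sum_\tau\theta_\tau^\top u_{t-\tau}$ is then defined for
$1-2\ell\le t\le N$. Impose the $2\ell$ linear conditions $v(t)=v(t+N)$ for
$1-2\ell\le t\le0$. For $0\le j\le2\ell$, the cyclic shift $\sigma^jv$ is now
the response to $\theta$ delayed by $j$ lags, so it lies in $V$. Since $X$ has
rank $n$, these responses form a space of dimension at least
$L-4\ell\ge L/2$. Applying $\sigma^\ell$ to it, we obtain a space $V_0$ with
$$\dim V_0\ge L/2,\qquad\sigma^jV_0\subset V\quad\text{for }|j|\le\ell.$$

\emph{Step 2: the envelope at a peak frequency varies slowly.}
Let $h(\tau)=(1-|\tau|/\ell)_+$, and fix a nonzero $v\in V_0$. Each function
$(\chi_\omega h)*v$ belongs to $V$. Their average over $\omega$ is $v$, so they
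are not all zero. Choose $\omega$ to maximize $\|(\chi_\omega h)*v\|_1$, and
scale $v$ so that the maximum is $1$. Put $s=h*(\bar\chi_\omega v)$. Then
$\chi_\omega s=(\chi_\omega h)*v\in V$ and $\|s\|_1=1$. We claim that
\begin{equation}\label{eq:smooth}
 \|\sigma^js-s\|_1\le6\sqrt{|j|/\ell}\qquad\text{for all }j.
\end{equation}

The left side is even in $j$ and at most $2$, so we may assume
$0\le j\le\ell$. The function $h$ is a positive multiple of the
autocorrelation of an interval. Hence $h=\sum_\nu c_\nu\chi_\nu$ with
$c_\nu\ge0$ and $\sum_\nu c_\nu=h(0)=1$. The difference $h_j=\sigma^jh-h$ has
coefficients $c'_\nu=c_\nu(\bar\chi_\nu(j)-1)$, and the Cauchy--Schwarz
inequality gives
$$\sum_\nu|c'_\nu|\le\big(2-2h(j)\big)^{1/2}=\sqrt{2j/\ell}.$$
The support of $h_j$ lies in $[-\ell,2\ell]$. As $N\ge8\ell$, we have
$\sum_{a=-1}^2\sigma^{a\ell}h=1$ there. Therefore
$$\chi_\omega h_j=\sum_{a=-1}^{2}\sum_\nu
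 c'_\nu\,\chi_{\omega+\nu}\,\sigma^{a\ell}h.$$
Each function $\chi_{\omega+\nu}\sigma^{a\ell}h$ is a shift of
$\chi_{\omega+\nu}h$ times a number of modulus one. By the choice of $\omega$,
its convolution with $v$ has $1$-norm at most $1$. Thus
$\|(\chi_\omega h_j)*v\|_1\le4\sqrt{2j/\ell}$. Since
$(\chi_\omega h_j)*v=\chi_\omega(\sigma^js-s)$, this proves \eqref{eq:smooth}.

\emph{Step 3: every peak frequency belongs to $\Omega$.}
The Fej\'er kernel $\Phi=(NB)^{-1}|\sum_{\nu=0}^{B-1}\chi_\nu|^2$ is a
probability vector and lies in $W$. With $j_0=N/B\ge1$, it satisfies
$\Phi(j)\le j_0/(4|j|^2)$ for $j\ne0$. Hence
$$\sum_j\Phi(j)\sqrt{|j|}\le\sqrt{j_0}+\frac{j_0}{2}\sum_{j>j_0}j^{-3/2}
 \le\frac52\sqrt{j_0}.$$
Together with \eqref{eq:smooth}, this yields
\begin{equation}\label{eq:fejer}
 \|\Phi*s-s\|_1\le15\sqrt{N/(B\ell)}\le2^{-r}.
\end{equation}
Since $\Phi*s\in W$, we conclude that $\omega\in\Omega$.

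\emph{Step 4: counting.}
Suppose that $D|\Omega|<L/2$. Then some nonzero $v\in V_0$ is orthogonal to
$\chi_{\omega'+\nu}$ for all $\omega'\in\Omega$ and $|\nu|<B$. Apply Steps 2
and 3 to this $v$. Its peak frequency $\omega$ is in $\Omega$, so
$\Phi*(\bar\chi_\omega v)=0$ and hence $\Phi*s=0$. This contradicts
\eqref{eq:fejer}. Therefore $|\Omega|\ge L/(2D)\ge N/D^2$.
\end{proof}

\begin{thm}[A concentrated response always exists]\label{thm:concentrated}
Let $X$ be any lagged regressor matrix of rank $n$, and let $\delta$ be as in
\eqref{eq:delta}. There are a nonzero $\theta\in\R^n$ and a set $S\subset\I$
such that
$$|S|\le\delta N,\qquad
 \|\theta^\top X_{S^c}\|_1\le\delta\,\|\theta^\top X\|_1 .$$
In particular, $\pi(X)\le\delta N$.
\end{thm}
\begin{proof}
If $\delta\ge1$, take $S=\I$. Otherwise $r\ge9$, and Lemma \ref{lem:tones}
allows us to apply Proposition \ref{prop:interference} with $q=1$. As
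$\mu_1^9>8$, we get $\E\|v_\zeta\|_1\ge\mu_1^r/2$. By \eqref{eq:tail}, some
$\zeta$ satisfies
$\|(v_\zeta)_{S_\zeta^c}\|_1<11\gamma^r\|v_\zeta\|_1$. The real and imaginary
parts of $v_\zeta$ lie in the real row space of $X$, and one of them has
$1$-norm at least $\|v_\zeta\|_1/2$. Take that part as $\theta^\top X$, and
take $S=S_\zeta$. The bound on $\pi(X)$ follows when $\delta<1/2$. In the other
case it is trivial, because $\pi(X)<N/2$.
\end{proof}

\begin{cor}[Breakdown of the whole class]\label{cor:breakdown}
Let $X$ be as in Theorem \ref{thm:concentrated}, with $\delta<1/2$, and let
$\varphi$ be any loss of Section \ref{sec:class}. Then $\delta N$ outliers can
make the error of every element of $\Psi(Y,X)$ arbitrarily large, even when
$E=0$.
\end{cor}
\begin{proof}
Let $v=\theta^\top X$ and $S$ be given by the theorem. Choose $a\in\R^m$ with
$\bar\varphi(a)=1$, and let $z>0$. Take $A^o=0$, $F_S=z\,av_S$ and $F_{S^c}=0$,
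so that $Y=F$. Comparing a minimizer $\hat A$ with $z\,a\theta^\top$ and using
\eqref{eq:sandwich}, we find
$$z\|v_S\|_1-\bar\varphi(\hat AX)-N\varepsilon_0\le\varphi(Y-\hat AX)
 \le z\|v_{S^c}\|_1 .$$
Since $\|v_S\|_1>\|v_{S^c}\|_1$, it follows that
$\bar\varphi(\hat AX)\to\infty$ as $z\to\infty$.
\end{proof}

One might hope to escape this limitation with a nonconvex estimator. The next
result shows that such an estimator must then be very sensitive to the dense
noise.

\begin{thm}[A bound for all estimators]\label{thm:gain}
Let $X$ be the lagged regressor matrix of any signal of unit power. Then
$\mathcal G(X,\delta N)\ge1/\delta$.
\end{thm}
\begin{proof}
It suffices to find a nonzero $\theta\in\R^n$ and a set $S$ with
\begin{equation}\label{eq:hidden}
 |S|\le\delta N,\qquad
 \|\theta^\top X_{S^c}\|_2\le\delta\sqrt N\,\|\theta\|_2 .
\end{equation}
Indeed, let $a\in\R^m$ be a Euclidean unit vector. The record $Y=0$ is produced
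by each of $A^o=\pm a\theta^\top$, if $F$ cancels the response on $S$ and $E$
cancels it on $S^c$. In one of the two cases the error of $\hat A(0)$ is at
least $\|\theta\|_2$, whereas $\|E\|_\Fr/\sqrt N\le\delta\|\theta\|_2$.

If $\delta\ge1$, take $S=\I$. If $N<L$, take $\theta^\top X=0$ and
$S=\emptyset$. We may thus assume that $r\ge9$ and $N\ge L$. By using only one
component of the signal, we may also assume that $p=1$. Then
$\sum_tu_t^2\le2N$.

The response to $\theta_\omega=(\chi_\omega(\tau))_{0\le\tau<L}$ is
$\sqrt{8NL}\,\chi_\omega s_\omega$, where
$$s_\omega(t)=\frac1{\sqrt{8NL}}\sum_{t-L<t'\le t}u_{t'}\bar\chi_\omega(t').$$
By orthogonality of the characters, the average of $\|s_\omega\|_2^2$ over
$\omega\in\Z_N$ is at most $L\cdot2N/(8NL)=1/4$.

Cut $\I$ into consecutive intervals of length $d=\lfloor L/4^{r+1}\rfloor\ge1$,
the last one possibly shorter. Let $W$ be the space of functions that are
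constant on each interval, so that $\dim W=\lceil N/d\rceil\le D$. Let
$\bar t$ be the first point of the interval containing $t$. Then
$s_\omega(t)-s_\omega(\bar t)$ is the difference of a sum over $(\bar t,t]$ and
a sum over $(\bar t-L,t-L]$. As $t$ ranges over $\I$, each $u_{t'}$ occurs at
most $d$ times in the sums of each kind. Using
$|z-z'|^2\le2|z|^2+2|z'|^2$, we get
$$\frac1N\sum_\omega\sum_{t\in\I}|s_\omega(t)-s_\omega(\bar t)|^2
 \le\frac{4d\cdot2N}{8NL}\le\frac{4^{-r}}4 .$$
By Markov's inequality, at least $N/2$ frequencies have $\|s_\omega\|_2\le1$
and $s_\omega$ within distance $2^{-r}$ of $W$.

Apply Proposition \ref{prop:interference} with $q=2$ to these frequencies, and
put $\theta_\zeta=\sum_I\zeta^I\theta_{\omega(I)}$. The variables $\zeta^I$ are
orthonormal, so $\E\|\theta_\zeta\|_2^2=2^rL$. Since
$\theta_\zeta^\top X=\sqrt{8NL}\,v_\zeta$, inequality \eqref{eq:tail} gives
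$$\E\|\theta_\zeta^\top X_{S_\zeta^c}\|_2^2
 \le200\,\gamma^{2r}N\,\E\|\theta_\zeta\|_2^2 .$$
Hence some $\zeta$ satisfies
$\|\theta_\zeta^\top X_{S_\zeta^c}\|_2<15\gamma^r\sqrt N\|\theta_\zeta\|_2$.
Passing to the real or the imaginary part of $\theta_\zeta$ costs at most a
factor $\sqrt2$, and \eqref{eq:hidden} follows.
\end{proof}

\begin{rem}
The obstruction is not one of identifiability. For $p=1$ and $u_t=e^{-t^2}$,
all maximal minors of $X$ are nonzero, because the Gaussian kernel is strictly
totally positive. When $E=0$, an exhaustive search then corrects $k$ outliers
from $n+2k$ samples. Theorem \ref{thm:gain} says that no such scheme has a
bounded gain when both $k$ and $N$ are proportional to $n$.
\end{rem}

\subsection{Recoverability under white noise}
We now show that the scale $L\log L$ is attained. The key fact is that a single
realization of white noise looks Gaussian through \emph{every} filter of
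length $L$, including filters chosen after seeing the realization.

\begin{thm}[A uniform law of large numbers]\label{thm:uniform}
There is an absolute constant $C_2$ such that the following holds. Let the
$u_t$ be independent $\mathcal N(0,I_p)$ vectors, let $\psi:\R\to\R$ be
$1$-Lipschitz, and let $0<\varepsilon\le1/2$. If
\begin{equation}\label{eq:N}
 N\ge C_2\,\varepsilon^{-2}L\big(\log L+p\log(1/\varepsilon)\big),
\end{equation}
then, with probability at least $1-2\exp(-\varepsilon^2N/(8L))$,
$$\sup_{\|\theta\|_2=1}\Big|\frac1N\sum_{t\in\I}\psi(\theta^\top x_t)
 -\E\psi(G)\Big|\le\varepsilon .$$
\end{thm}

The proof uses three standard facts.
\begin{itemize}
\item[(a)] A $1$-Lipschitz function of a standard Gaussian vector is
sub-Gaussian around its mean, with variance parameter $1$ \cite{BLM13}.
\item[(b)] A $b\times d$ standard Gaussian matrix has expected spectral norm at
most $\sqrt b+\sqrt d$ \cite{DavidsonSzarek01}.
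\item[(c)] If the law of a random vector $U$ has relative entropy $\mathcal D$
with respect to the standard Gaussian law, then $U$ can be coupled with a
standard Gaussian vector $Z$ so that $\E\|U-Z\|_2^2\le2\mathcal D$
\cite{Talagrand96}.
\end{itemize}

\begin{proof}
We may assume that $\E\psi(G)=0$. Taking $C_2$ large, we have
$N/L\ge2\max(p,\log L)$.

\emph{Step 1: reduction to circular convolutions.}
Cut $\I$ into consecutive intervals of length $L$, the last one possibly
shorter. Let $T$ be the union of the odd-numbered intervals, or of the
even-numbered ones. We will prove that
\begin{equation}\label{eq:goal}
 \E\sup_{\|\theta\|_2=1}\sum_{t\in T}\psi(\theta^\top x_t)\le\varepsilon N/4 .
\end{equation}
By continuity and monotone convergence, it suffices to take the supremum over
an arbitrary finite set of unit vectors.

The set $T$ consists of $b\le N/L$ intervals. The regressors of each interval
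involve $M=2L-1$ consecutive input samples, after extending the input if the
interval is short. These $b$ segments are disjoint. Arrange them as the rows of
a standard Gaussian matrix $U\in\R^{b\times Mp}$, and view row $i$ as a
function $U(i,\cdot):\Z_M\to\R^p$. For a filter $g:\Z_M\to\R^p$, put
$$(\mathcal C_gU)(i,t)=\sum_{\tau\in\Z_M}g(\tau)^\top U(i,t-\tau).$$
If $g$ is $\theta$ padded with zeros, then the numbers $\theta^\top x_t$,
$t\in T$, are the entries of $\mathcal C_gU$ in a fixed set of positions. We
also call that set $T$.

The functions $\Z_M\to\R^p$ split into $L$ orthogonal subspaces
$\mathcal H_0,\ldots,\mathcal H_{L-1}$, where $\mathcal H_\nu$ consists of the
real sinusoids of frequency $2\pi\nu/M$. Each has dimension at most $2p$ and
is invariant under shifts and reflection. Write $g=\sum_\nu g_\nu$ and, row by
row, $U=\sum_\nu U_\nu$. Then $\mathcal C_gU$ is the orthogonal sum of the
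matrices $\mathcal C_{g_\nu}U_\nu$. Each of the $M$ columns of such a matrix is
$U_\nu$ applied to a reflected shift of $g_\nu$. So, for all $g$ and $U$,
\begin{equation}\label{eq:parseval}
 \|\mathcal C_gU\|_\Fr^2\le M\sum_\nu\|g_\nu\|_2^2\,\|U_\nu\|_{\rm op}^2 .
\end{equation}
Facts (a) and (b) give
$\E\max_\nu\|U_\nu\|_{\rm op}\le\sqrt b+\sqrt{2p}+\sqrt{2\log L}
\le3\sqrt{N/L}$. Consequently,
\begin{equation}\label{eq:opnorm}
 \E\sup_{\|g\|_2\le1}\|\mathcal C_gU\|_\Fr\le3\sqrt{2N}.
\end{equation}

\emph{Step 2: describing the worst filter.}
From now on, $g=g(U)$ is the unit filter that attains the supremum, with ties
broken by a fixed rule. Put $\eta=(\varepsilon/112)^2$, and fix $J$ such that
$2^{-J-1}L\le\eta^2$. For $0\le j\le J$, define the level sets
$$\Lambda_j=\{\nu:2^{-j-1}<\|g_\nu\|_2^2\le2^{-j}\}.$$
They satisfy $\sum_j2^{-j}|\Lambda_j|\le2$.

For each $j$ and $\nu$, fix an $\eta2^{-j/2}$-net inside the ball of radius
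$2^{-j/2}$ of $\mathcal H_\nu$, with at most $(3/\eta)^{2p}$ points. For
$\nu\in\Lambda_j$, let $g'_\nu$ be a nearest net point to $g_\nu$. For the
remaining $\nu$, put $g'_\nu=0$. Then $g'=\sum_\nu g'_\nu$ satisfies
$\|g-g'\|_2^2\le2\eta^2+\eta^2\le(2\eta)^2$, and \eqref{eq:opnorm} gives
\begin{equation}\label{eq:err1}
 \E\|\mathcal C_gU-\mathcal C_{g'}U\|_\Fr\le9\eta\sqrt N .
\end{equation}

Let $\Gamma_j$ be the list of the sets $\Lambda_0,\ldots,\Lambda_j$ together
with the corresponding $g'_\nu$. Write it as a word with one letter for each
pair (frequency, index of net point) and a separator after each level. This is
a prefix-free code over at most $Q=L(3/\eta)^{2p}+1$ letters. The Shannon
entropy of $\Gamma_j$ therefore obeys
$H(\Gamma_j)\le\log Q\cdot\E\sum_{i\le j}(|\Lambda_i|+1)$. Summing over $j$,
\begin{equation}\label{eq:entropy}
\begin{aligned}
 \sum_j2^{-j}H(\Gamma_j)&\le\log Q\cdot\E\sum_i2^{1-i}(|\Lambda_i|+1)\\
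 &\le8\log Q .
\end{aligned}
\end{equation}

\emph{Step 3: a sequential coupling.}
Put $U^{(j)}=\sum_{\nu\in\Lambda_j}U_\nu$. It belongs to the space
$\mathcal K_j$ of matrices whose rows lie in
$\bigoplus_{\nu\in\Lambda_j}\mathcal H_\nu$.

Condition on a value of $\Gamma_j$ that has probability $P>0$. The spaces
$\mathcal K_0,\ldots,\mathcal K_j$ are then fixed and mutually orthogonal, and
$U$ has density at most $1/P$ with respect to its original law. Hence
$(U^{(0)},\ldots,U^{(j)})$ has relative entropy at most $\log(1/P)$ with
respect to the product of the standard Gaussian laws on these spaces.

Now consider the conditional law of $U^{(j)}$ given
$(\Gamma_j,U^{(0)},\ldots,U^{(j-1)})$. By the chain rule, its relative entropy
with respect to the standard Gaussian law on $\mathcal K_j$ has expectation at
most $H(\Gamma_j)$. Apply (c) to these conditional laws. This yields
$Z^{(j)}\in\mathcal K_j$, a function of $(\Gamma_j,U^{(0)},\ldots,U^{(j)})$ and
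of a fresh independent random variable $\varrho_j$, such that
\begin{equation}\label{eq:cost}
 \E\|U^{(j)}-Z^{(j)}\|_\Fr^2\le2H(\Gamma_j).
\end{equation}
Let $\mathcal F_j$ be the $\sigma$-field generated by $\Gamma_j$ and by the
pairs $(U^{(i)},\varrho_i)$ with $i<j$. The $\varrho_i$ are independent of $U$,
so $Z^{(j)}$ is standard Gaussian on $\mathcal K_j$ given $\mathcal F_j$. These
$\sigma$-fields increase with $j$, and $Z^{(i)}$ is $\mathcal F_j$-measurable
for $i<j$.

Put $Z=\sum_jZ^{(j)}$. Different levels occupy different frequencies, and
$\|g'_\nu\|_2^2\le2^{-j}$ on $\Lambda_j$. So \eqref{eq:parseval},
\eqref{eq:cost} and \eqref{eq:entropy} give
\begin{equation}\label{eq:err2}
\begin{aligned}
 \E\|\mathcal C_{g'}(U-Z)\|_\Fr^2&\le2M\sum_j2^{-j}H(\Gamma_j)\\
 &\le32L\log Q .
\end{aligned}
\end{equation}

\emph{Step 4: each entry of $\mathcal C_{g'}Z$ is nearly Gaussian.}
Fix a position. The corresponding entry is $\Delta=\sum_{j\le J}\Delta_j$,
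where $\Delta_j$ is the inner product of one row of $Z^{(j)}$ with a reflected
shift of $\sum_{\nu\in\Lambda_j}g'_\nu$. Given $\mathcal F_j$, the variable
$\Delta_j$ is centered Gaussian, with the $\mathcal F_j$-measurable variance
$w_j=\sum_{\nu\in\Lambda_j}\|g'_\nu\|_2^2$.

Add a last term $\Delta_{J+1}=\sqrt{w_{J+1}}\,G'$, where $G'$ is an independent
standard normal variable and
$$w_{J+1}=(1+2\eta)^2-\|g'\|_2^2\in[0,8\eta].$$
Successive conditioning gives, for every real $z$,
$$\E\exp\Big(\mathrm iz\sum_{j\le J+1}\Delta_j
 +\frac{z^2}2\sum_{j\le J+1}w_j\Big)=1 .$$
The second sum is the constant $(1+2\eta)^2$. Thus $\Delta+\Delta_{J+1}$ has
exactly the law of $(1+2\eta)G$, and
\begin{equation}\label{eq:err3}
 |\E\psi(\Delta)|\le\sqrt{8\eta}+2\eta\le5\sqrt\eta .
\end{equation}

\emph{Step 5: conclusion.}
We combine \eqref{eq:err1}, \eqref{eq:err2} and \eqref{eq:err3}, using the
Lipschitz property, the Cauchy--Schwarz inequality and $|T|\le N$. The left
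side of \eqref{eq:goal} is at most
$$9\eta N+\sqrt{32NL\log Q}+5\sqrt\eta\,N .$$
The first and last terms together are at most $\varepsilon N/8$. So is the
middle term, by \eqref{eq:N} with $C_2$ large. This proves \eqref{eq:goal}.

Adding the bounds for the two choices of $T$, we see that
$\sup_\theta N^{-1}\sum_{t\in\I}\psi(\theta^\top x_t)$ has expectation at most
$\varepsilon/2$. It is a $\sqrt{L/N}$-Lipschitz function of the input, because
$X$ is linear in $u$ and $\|X\|_\Fr^2\le L\sum_t\|u_t\|_2^2$. By (a), it
exceeds $\varepsilon$ with probability at most
$\exp(-\varepsilon^2N/(8L))$. The same argument applies to $-\psi$.
\end{proof}

Let $z_0=\sqrt{2\log2}$ and
$$\beta=\Pr(|G|>z_0)=0.2390\ldots$$
This is the threshold found in \cite{DMT07} for independent Gaussian
regressors.

\begin{thm}[Recovery up to the static threshold]\label{thm:white}
Let the $u_t$ be independent $\mathcal N(0,I_p)$ vectors, let
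$0<\varepsilon<\beta$, and assume \eqref{eq:N}. With probability at least
$1-2\exp(-\varepsilon^2N/(8L))$, the following holds for the loss
$\varphi=\varphi_2$. For all $A^o$, all $E$, all $F$ with at most
$(\beta-\varepsilon)N$ nonzero columns, and all $\hat A\in\Psi(Y,X)$,
$$\|\hat A-A^o\|_\Fr\le\frac{2\varphi_2(E)}{\varepsilon N}
 \le\frac2\varepsilon\,\frac{\|E\|_\Fr}{\sqrt N}.$$
On the same event, $\rank(X)=n$ and
$\pi(X)\ge\lfloor(\beta-\varepsilon)N\rfloor$.
\end{thm}
\begin{proof}
Apply Theorem \ref{thm:uniform} to $\psi(z)=|z|-2(|z|-z_0)_+$. Since
$\E[|G|\mathbf 1_{|G|>z_0}]=\E|G|/2$, we have $\E\psi(G)=2z_0\beta$. For
$\|\theta\|_2=1$ and $|S|\le(\beta-\varepsilon)N$,
\begin{align*}
 \|\theta^\top X_{S^c}\|_1-\|\theta^\top X_S\|_1
 &\ge\sum_{t\in\I}\psi(\theta^\top x_t)-2z_0|S|\\
 &\ge(2z_0-1)\varepsilon N\ge\varepsilon N .
\end{align*}
This proves the last assertion.

Next let $\Theta\in\R^{m\times n}$. Apply the homogeneous form of the above
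inequality to $\theta=\Theta^\top a$, where $a\sim\mathcal N(0,I_m)$, and take
the expectation over $a$. We have
$\E|a^\top\Theta x_t|=\sqrt{2/\pi}\,\|\Theta x_t\|_2$. The singular value
decomposition and Jensen's inequality give
$\E\|\Theta^\top a\|_2\ge\sqrt{2/\pi}\,\|\Theta\|_\Fr$. Hence
\begin{equation}\label{eq:margin}
 \varphi_2(\Theta X_{S^c})-\varphi_2(\Theta X_S)\ge\varepsilon N\|\Theta\|_\Fr .
\end{equation}

We finish as in \cite[Theorem 3]{Bako17}. Let $S$ index the nonzero columns of
$F$, and put $\Theta=\hat A-A^o$. Optimality gives
$\varphi_2(F+E-\Theta X)\le\varphi_2(F+E)$. By the triangle inequality on $S$
and on $S^c$, the left side of \eqref{eq:margin} is then at most
$2\varphi_2(E_{S^c})$.
\end{proof}

\section{Consequences and special cases}\label{sec:discussion}

\subsection{The shortest robust experiment}
We can now answer the problem posed at the start.

\begin{thm}\label{thm:main}
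Fix $0<\alpha<\beta$ and $K\ge6/(\beta-\alpha)$. Let $N_1$ be the smallest $N$
for which some signal gives $\rank(X)=n$ and $\pi(X)\ge\alpha N$. Let $N_2$ be
the smallest $N$ for which some signal of unit power gives
$\mathcal G(X,\alpha N)\le K$. Then, for all $L\ge2$ and $p,m\ge1$,
$$c'(n+L\log L)\le N_i\le C'(n+L\log L),\qquad i=1,2,$$
where $c',C'>0$ depend only on $\alpha$ and $K$. Both upper bounds are attained
by a Gaussian white input and the estimator \eqref{eq:Psi} with
$\varphi=\varphi_2$.
\end{thm}
\begin{proof}
Both requirements force $\rank(X)=n$, and so $N\ge n$. By Theorem
\ref{thm:concentrated}, the first forces $\delta\ge\alpha$. By Theorem
\ref{thm:gain}, the second forces $\delta\ge\min(\alpha,1/K)$. In both cases
\eqref{eq:delta} bounds $N/(L\log L)$ from below.

For the upper bounds, use Theorem \ref{thm:white} with
$\varepsilon=(\beta-\alpha)/2$. For $C'$ large, its event has probability more
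than $1/2$, and $\lfloor(\beta-\varepsilon)N\rfloor\ge\alpha N$. By Chebyshev's
inequality, $u/\sqrt2$ has unit power with probability at least
$1-2p/N>1/2$. When both events occur, the gain for the input $u/\sqrt2$ is at
most $2\sqrt2/\varepsilon\le K$.
\end{proof}

\subsection{Single input case}
Let $p=1$ and $n=L\to\infty$. There are two regimes.
\begin{itemize}
\item If $N/(n\log n)\to0$, then $\pi(X)/N\to0$, uniformly over all inputs for
which $X$ has full rank.
\item If $N/(n\log n)\to\infty$, then $\pi(X)/N\to\beta$ in probability for a
Gaussian white input. The lower bound is Theorem \ref{thm:white}. The upper
bound is the law of large numbers applied to the first row of $X$.
\end{itemize}
Independent Gaussian regressors reach $\beta$ as soon as $N/n\to\infty$
\cite{DMT07}. In the whole range $n\ll N\ll n\log n$, static data thus tolerate
about $23.9\%$ of outliers, while dynamic data tolerate no fixed fraction,
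whatever the input. With $p\ge\log L$ inputs, on the other hand, Theorem
\ref{thm:main} shows that $O(n)$ samples are enough again.

\begin{rem}[Toeplitz Euclidean sections]
Suppose that the row space of a full-rank $n\times N$ Toeplitz matrix satisfies
$\|v\|_1\ge\kappa\sqrt N\|v\|_2$ for a fixed $\kappa>0$. Theorem
\ref{thm:concentrated} and the Cauchy--Schwarz inequality give
$1-\delta\le\sqrt\delta/\kappa$, so $N\ge c(\kappa)\,n\log n$. Conversely,
Theorem \ref{thm:uniform} with $\psi=|\cdot|$, together with \eqref{eq:opnorm},
provides such a matrix with an absolute $\kappa$ and $N=O(n\log n)$. Kashin's
theorem \cite{Kashin77}, which gives $N=O(n)$ for unstructured matrices,
therefore loses exactly a logarithmic factor under the Toeplitz constraint.
\end{rem}

\subsection{Autoregressive models and normalized data}
Theorem \ref{thm:concentrated} and Corollary \ref{cor:breakdown} concern the
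matrix $X$ and make no assumption on how the signal in \eqref{eq:lagged} was
produced. Its components may include past outputs or nonlinear functions of the
data, and the experiment may be run in closed loop. The bound
$\pi(X)\le\delta N$ thus holds for the regressors of linear, switched and
nonlinear autoregressive systems with $L$ lags. These are the three kinds of
dynamic data compared with static data in \cite{Bako17}.

It is suggested in \cite{Bako17} to rescale the samples before estimation.
Suppose that sample $t$ is multiplied by $w_t>0$. The proof of Corollary
\ref{cor:breakdown} is unchanged as long as
$\max_tw_t/\min_tw_t<(1-\delta)/\delta$. For more extreme weights we make no
claim about exact recovery. Theorem \ref{thm:gain} still applies to them, since
it covers every estimator.

\section{Conclusions}\label{sec:conclusion}
We have determined, up to constant factors, the length of the shortest
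experiment that identifies a lagged linear model in the presence of a fixed
fraction of outliers. It is $n+L\log L$. Neither input design nor a nonconvex
estimator removes the logarithmic term, and white noise with a sum-of-norms
loss is optimal in order.

The results are asymptotic in $L$. The constants in the lower bound are far too
large to be informative for low orders, and the exponent $c$ in
\eqref{eq:delta} is not optimized. The exact rate at which the best correctable
fraction decays when $N\ll L\log L$ remains open, as does the extension of the
upper bound to binary inputs.

\end{document}
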